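# A sharp growth exponent for exact Hessians in trust region algorithms for semialgebraic nonsmooth optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust region algorithms for minimizing $h(f(x))$, with $h$ convex and $f$ continuously differentiable, are known to have a stationary accumulation point if the iterates are bounded and the matrices $B_k$ grow at most linearly in $k$. We ask how far this can be improved when $B_k$ is the Hessian of the Lagrange function with bounded multipliers, $h$ and $f$ are semialgebraic, and the Jacobian of $f$ is Hölder continuous with exponent $\alpha\in(0,1)$. If the eigenvalues of $B_k$ are bounded below, then $\|B_k\|=O(k^{1+\alpha})$ is sufficient. Strongly convex examples show that this exponent cannot be increased for the class of algorithms, and a nonconvex example shows that no exponent above one can be allowed for the negative eigenvalues. We also construct a strongly convex, continuously differentiable, semialgebraic function on which full Newton steps, all successful, converge to a nonstationary point from an open set.

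*Key words:* Trust Region Algorithms, Nonsmooth Optimization, Unbounded Hessians, Newton's Method, Semialgebraic Functions.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x)\equiv h(f(x)),\tag{1.1}$$

where $h:\mathbb R^m\to\mathbb R$ is convex and bounded below, and $f:\mathbb R^n\to\mathbb R^m$ has a continuous Jacobian $J$. The algorithms are those of Yuan [14]. Given $x_k$, a radius $0<\Delta_k\le\bar\Delta$ and a symmetric matrix $B_k$, the step $d_k$ is a global minimizer of

$$\phi_k(d)\equiv h(f(x_k)+J(x_k)d)+\tfrac12d^TB_kd,\qquad\|d\|\le\Delta_k,\tag{1.2}$$

the norm being Euclidean. We put $x_{k+1}=x_k+d_k$ if this reduces $F$, and $x_{k+1}=x_k$ otherwise. Write $P_k=F(x_k)-\phi_k(d_k)$. An iteration is *successful* if

$$F(x_k)-F(x_{k+1})\ge c_2P_k.\tag{1.3}$$

The next radius is any positive number satisfying

$$\begin{aligned}\|d_k\|&\le\Delta_{k+1}\le\min\{c_1\Delta_k,\bar\Delta\}&&\text{after a success},\\ c_3\|d_k\|&\le\Delta_{k+1}\le c_4\Delta_k&&\text{otherwise},\end{aligned}\tag{1.4}$$

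where $c_1\ge1$, $0<c_2<1$ and $0<c_3\le c_4<1$.

Fletcher [7] shows that bounded iterates have a stationary accumulation point when $f$ is twice continuously differentiable and $B_k$ is the Hessian of the Lagrange function. Yuan [14], extending Powell [12], needs only one continuous derivative and

$$\sum_k1/M_k=\infty,\qquad M_k=1+\max_{j\le k}\|B_j\|.\tag{1.5}$$

This condition allows linear growth, and it cannot be weakened for arbitrary matrices. It is also used by Toint [13] and in [3, Section 8.4]. The complexity analyses [4, 5, 10] likewise treat growth that is at most linear.

The two theorems leave a question between them. A continuously differentiable $f$ may have second derivatives at all the iterates without their being bounded, as in $\ell_p$ fitting with $1<p<2$. Fletcher's matrices are then available. Do they need a growth condition, and is (1.5) the right one?

We make two assumptions.

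**(A1)** The functions $h$ and $f$ are semialgebraic. The iterates are bounded, so all $x_k$ and $x_k+d_k$ lie in a closed ball $D$. On $D$, the Jacobian $J$ is Hölder continuous with exponent $\alpha\in(0,1)$.

**(A2)** Each $x_k$ lies in the set $\Omega$ of points where $J$ is differentiable, and there is a constant $\Lambda\ge1$ such that each $B_k$ has the form

$$B=\sum_{i=1}^m\lambda_i\nabla^2f_i(x)+E,\qquad E=E^T,\qquad\sum_i|\lambda_i|+\|E\|\le\Lambda,\tag{1.6}$$

with $x=x_k$. The multipliers $\lambda$ and the matrix $E$ may depend on $k$ in any way.

Let $N_k-1$ be the least nonnegative number $N$ such that $B_j\succeq-NI$ for all $j\le k$. Section 3 proves that, under (A1) and (A2), condition (1.5) can be replaced by

$$\sum_k\frac1{M_k^{1/(1+\alpha)}+(N_kM_k)^{1/2}}=\infty.\tag{1.7}$$

This is weaker than (1.5), because $1\le N_k\le M_k$. For bounded $N_k$ it allows $\|B_k\|=O(k^{1+\alpha})$.

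Section 4 gives examples with $B_k=\nabla^2F(x_k)$ that converge to a nonstationary point. Here $\epsilon>0$ is arbitrary.

- Growth $O(k^{1+\alpha+\epsilon})$ permits failure on a strongly convex function, if $c_1>1$ and the radii are suitably chosen within (1.4).
- Growth $O(k^{1+\epsilon})$ of the negative eigenvalues alone permits failure, if $c_1>1$, $c_3<c_4$ and the radii are suitably chosen.
- Growth $O(k^{2+\epsilon})$ permits failure on a strongly convex function for every radius rule in the class, from an open set of starting points.

We also show that failure occurs in an $\ell_p$ fitting problem with three residuals.

The closest earlier examples that we know are those of Mascarenhas [11] and of Jarre and Toint [8], where Newton's method with a line search converges to a nonstationary point. Their functions have continuous second derivatives, so Fletcher's theorem applies to them and a trust region prevents the failure. The device of changing Hessians at the iterates while preserving first order data is used in [8]. Here it must be carried out along finitely many curves, since a semialgebraic function cannot be adjusted separately at infinitely many points. Our convergence proof adapts Kurdyka's argument for the Łojasiewicz inequality [9]. That inequality was applied to trust region methods by Absil, Mahony and Andrews [1].

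## 2. Stationary points and model steps

Let

$$\chi(x;d)=h(f(x))-h(f(x)+J(x)d),\qquad\psi(x)=\max_{\|d\|\le1}\chi(x;d).$$

The function $\chi(x;\cdot)$ is concave and vanishes at zero. The function $\psi$ is continuous and nonnegative, and its zeros are the stationary points of $F$ [14, Section 2]. Thus bounded iterates have a stationary accumulation point exactly when $\liminf\psi(x_k)=0$.

We use the following standard facts [2, 6].

- Sets defined by first order formulas from semialgebraic data are semialgebraic. This applies to $\Omega$ and to the graphs of $\nabla^2f_i$ and $\partial h$. A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of $e>0$ has a convergent Puiseux expansion near zero. Hence it and each of its derivatives are bounded there by powers of $1/e$. Finitely many bounded functions of this kind become analytic at $r=0$ after a substitution $e=r^\nu$, with an integer $\nu\ge2$.

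In this section $h$, $f$ and $D$ are as in (A1), $F^*$ is any real number, and $e(x)=F(x)-F^*$. The first lemma finds a descent step on which all the Hessians are small, however large their norms may be.

**Lemma 2.1.** *There exist $\theta,e_0\in(0,1)$ with the following property. If $x\in D\cap\Omega$ and $0<e(x)<e_0$, then for $t=e(x)^\theta$ there is a vector $s$ such that*

$$\|s\|\le t,\qquad\|\nabla^2f_i(x)s\|\le t\quad(i=1,\dots,m),\qquad\chi(x;s)\ge t^2.\tag{2.1}$$

**Proof.** Let $T(x)$ be the largest $t\in[0,1]$ for which (2.1) has a solution. By scaling $s$ and using concavity, there is also a solution for every $t\in[0,T(x)]$.

We may assume that $e(\cdot)$ takes all small positive values on $D\cap\Omega$, since otherwise the assertion is vacuous for small $e_0$. Let $T_*(e)$ be the infimum of $T$ over the points of $D\cap\Omega$ at level $e$. Select semialgebraically a point $x$ at each level with $T(x)\le T_*(e)+e$. After a substitution $e=r^\nu$, the functions $x(r)$, $f(x(r))$ and $J(x(r))$ are analytic at zero. For small $r>0$, the vectors $x'(r)$ and

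$$\nabla^2f_i(x(r))\,x'(r)=\frac d{dr}\nabla f_i(x(r))\tag{2.2}$$

therefore have norms at most some $K\ge1$.

For $0<t<r$ take $s=-(t/K)x'(r)$. The first two conditions in (2.1) hold, and Taylor's theorem in $r$ gives

$$f(x(r))+J(x(r))s=f(x(r-t/K))+O(t^2).$$

Since $h$ is Lipschitz on bounded sets, there is $C>0$ such that

$$\chi(x(r);s)\ge r^\nu-(r-t/K)^\nu-Ct^2\ge r^{\nu-1}t/K-Ct^2.$$

The right side equals $t^2$ when $t=r^{\nu-1}/(K(C+1))$. Hence $T_*(e)+e\ge e^{1-1/\nu}/(K(C+1))$. Any $\theta\in(1-1/\nu,1)$ now works for small $e_0$. □

The second lemma says that the model cannot have a very short unconstrained minimizer.

**Lemma 2.2.** *There exists $e_0>0$ with the following property. Let $x\in D\cap\Omega$ with $0<e(x)<e_0$, and let $B$ have the form (1.6). Then every local minimizer $d\in\mathbb R^n$ of $h(f(x)+J(x)d)+\frac12d^TBd$ satisfies $\|d\|\ge e(x)^{1/\alpha}$.*

**Proof.** At a local minimizer there is a vector $q$ such that

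$$q\in\partial h(Y),\qquad Y=f(x)+J(x)d,\qquad J(x)^Tq+Bd=0.\tag{2.3}$$

Suppose the lemma is false. Then for every small $e>0$ we can select semialgebraically a tuple $(x,\lambda,E,d,q)$ with $x\in D\cap\Omega$ that satisfies (1.6), (2.3), $e(x)=e$ and $\|d\|<e^{1/\alpha}$. Substitute $e=r^\nu$ so that $x$, $d$, $f(x)$, $J(x)$ and $h(Y)$ are analytic at $r=0$.

Since $\alpha<1$, we have $d=O(r^{\nu+1})$. It follows that $h(Y)=F^*+r^\nu+O(r^{\nu+1})$, and so

$$\frac d{dr}h(Y(r))=\nu r^{\nu-1}+O(r^\nu).\tag{2.4}$$

On the other hand, $h(Y(\cdot))-q(r)^TY(\cdot)$ is least at $r$, by (2.3). Therefore

$$\frac d{dr}h(Y(r))=q^TJx'+q^T(Jd)'=-d^TBx'+q^T(Jd)'.$$

Here $Bx'$ is bounded by (2.2), $q$ is bounded because $h$ is locally Lipschitz, and $(Jd)'=O(r^\nu)$. The derivative is thus $O(r^\nu)$, contradicting (2.4). □

## 3. Bounds for $B_k$

We quote two known results. From now on $c$ and $C$ denote positive constants whose values may change from line to line.

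**Lemma 3.1** (Yuan [14, inequality (3.2) and Lemma 3.3]). *If the iterates are bounded and $\inf_k\psi(x_k)>0$, then $\Delta_k\ge c/M_k$ and $P_k\ge c/M_k$ for all $k$.*

**Lemma 3.2** (Powell [12]; see [14, Lemma 3.4]). *Let $G_k>0$ be nondecreasing, let $\delta_k\ge c/G_k$, and let $S$ be a set of indices. Suppose that $\delta_{k+1}\le a\delta_k$ for $k\in S$ and $\delta_{k+1}\le b\delta_k$ for $k\notin S$, where $0<b<1\le a$. If $\sum_{k\in S}1/G_k$ is finite, so is $\sum_k1/G_k$.*

The next lemma gives a second bound on $P_k$, in which the positive eigenvalues of $B_k$ do not appear.

**Lemma 3.3.** *Assume (A1) and (A2). Let $F^*=\lim F(x_k)$, and suppose that $e_k=F(x_k)-F^*>0$ for all $k$. With $\theta$ from Lemma 2.1, we have for all large $k$*

$$P_k\ge c\min\{e_k^{\theta+1/\alpha},\ e_k^{2\theta}/N_k\}.\tag{3.1}$$

**Proof.** Take $k$ large enough for both lemmas of Section 2 to apply, and put $t_k=e_k^\theta$. The vector $s$ of Lemma 2.1 satisfies $|s^TB_ks|\le\Lambda t_k^2$. Using the trial step $as$ with $a=\min\{\Delta_k/t_k,1/\Lambda\}$, we obtain

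$$P_k\ge at_k^2-\tfrac12a^2\Lambda t_k^2\ge\tfrac12t_k\min\{\Delta_k,t_k/\Lambda\}.\tag{3.2}$$

In particular $d_k\ne0$. Define the nonincreasing sequence

$$\rho_k=\min\{e_k^{1/\alpha},\ t_k/N_k\}.$$

By (3.2), it suffices to prove that $\Delta_k\ge c\rho_k$.

After a success with $\|d_k\|=\Delta_k$ we have $\Delta_{k+1}\ge\Delta_k$. After a success with $\|d_k\|<\Delta_k$, Lemma 2.2 gives $\Delta_{k+1}\ge\|d_k\|\ge\rho_k$.

It remains to consider an unsuccessful iteration. The Hölder condition gives

$$F(x_k)-F(x_k+d_k)\ge P_k+\tfrac12d_k^TB_kd_k-C\|d_k\|^{1+\alpha},$$

so the failure of (1.3) implies

$$(1-c_2)P_k\le\tfrac12N_k\|d_k\|^2+C\|d_k\|^{1+\alpha}.$$

Comparing this with (3.2), either $\|d_k\|\ge t_k/\Lambda$ or $t_k\le C(N_k\|d_k\|+\|d_k\|^\alpha)$. Since $t_k\ge e_k$ and $N_k\ge1$, both alternatives give $\Delta_{k+1}\ge c_3\|d_k\|\ge c\rho_k$.

Thus $\Delta_{k+1}\ge\min\{\Delta_k,c\rho_k\}$ in every case, and induction completes the proof. □

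**Theorem 3.4.** *If (A1), (A2) and (1.7) hold, then $\{x_k\}$ has a stationary accumulation point.*

**Proof.** Suppose not. Then $\psi(x_k)$ is bounded away from zero for large $k$, so the bounds of Lemma 3.1 hold for large $k$. Let $G_k$ be the denominator in (1.7). Since $G_k\ge M_k^{1/2}$,

$$\Delta_k^{1/2}\ge c/G_k.\tag{3.3}$$

Let $S$ be the set of successful iterations. If $S$ were finite, the radii would decrease geometrically, and (3.3) would contradict (1.7). Hence $S$ is infinite, all $e_k$ are positive, and Lemma 3.3 applies.

Put $\omega=(1+\alpha\theta)/(1+\alpha)$, so that $\theta<\omega<1$. We combine (3.1) with $P_k\ge c/M_k$. If the first term in (3.1) is the smaller one, then

$$P_k=P_k^{\alpha/(1+\alpha)}P_k^{1/(1+\alpha)}\ge c\,e_k^\omega M_k^{-1/(1+\alpha)}.$$

Otherwise

$$P_k=P_k^{1/2}P_k^{1/2}\ge c\,e_k^\theta(N_kM_k)^{-1/2}.$$

In either case $P_k\ge c\,e_k^\omega/G_k$ for all $k\ge k_0$, say. By (1.3),

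$$\sum_{k\in S,\ k\ge k_0}\frac1{G_k}\le C\sum_{k\ge k_0}\frac{e_k-e_{k+1}}{e_k^\omega}\le C\int_0^{e_{k_0}}s^{-\omega}\,ds<\infty.$$

Lemma 3.2, with $\delta_k=\Delta_k^{1/2}$, now shows that $\sum1/G_k$ is finite. This contradicts (1.7). □

**Corollary 3.5.** *Under (A1) and (A2), there is a stationary accumulation point if $\|B_k\|=O(k^{1+\alpha})$ and $N_k=O(k^{1-\alpha})$.*

The numbers $N_k$ are bounded, for instance, when the $f_i$ are convex and the multipliers are nonnegative.

## 4. Examples of nonconvergence

In this section $\alpha\in(0,1)$ and $\epsilon>0$ are given, $m=1$, $h(s)=\max\{s,-1\}$ and $B_k=\nabla^2f(x_k)$. The truncation serves only to make $h$ bounded below. A function is called *regular* if it is semialgebraic, has a gradient that is $\alpha$-Hölder on bounded sets, and is twice continuously differentiable away from the origin.

We use the standard sufficient condition for solving the subproblem [3, Chapter 7]. Suppose that

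$$(B+\mu I)d=-g,\qquad\mu\ge0,\qquad B+\mu I\succ0.\tag{4.1}$$

Then $d$ is the unique minimizer of $g^Ts+\frac12s^TBs$ on $\|s\|\le\|d\|$, and on the whole space if $\mu=0$. The reduction is

$$P=\tfrac12(-g^Td+\mu\|d\|^2).\tag{4.2}$$

Since $h(s)\ge s$, the same $d$ uniquely solves (1.2) when $g=\nabla f(x)$ and $f(x)+g^Td\ge-1$. This inequality holds for every step below.

Write $x=(y,\bar x)$ with $y\in\mathbb R$, and let $z$ be the first component of $\bar x$. The symbols $O$ and $o$ refer to $y\to0$ unless their argument is a function of $k$.

**Lemma 4.1.** *There exist regular, nonnegative, compactly supported functions $V$ and $W$ as described below. Each has zero gradient at the origin and Hessian at least $-\frac14I$ elsewhere.*

*(i) Let $i,\sigma$ be integers with $2\le i<\sigma$ and $i\ge\alpha\sigma$, and put $t=y^i$, $\ell=y^\sigma$. Let $w\ge0$ be even, convex, $C^2$, piecewise polynomial, and affine for large arguments. Then we can take*

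$$V=t\ell\,w(z/\ell)\qquad\text{for small }y>0\text{ and }\|\bar x\|\le y.$$

*(ii) Let $\Gamma_j(y)=(y,\gamma_j(y))$ be finitely many semialgebraic curves, disjoint for small $y>0$, with $\gamma_j=O(y^2)$. Let $\xi_j$ be a polynomial in $\bar x$, with coefficients semialgebraic in $y$, that vanishes on $\Gamma_j$. Then, for some integers $s_1,s_2$ and with $\omega=y^{s_2}$, we can take*

$$W=\omega\Big(\sqrt{\xi_j^2+\omega^2}-\omega\Big)\qquad\text{for small }y>0\text{ and }\|\bar x-\gamma_j(y)\|\le y^{s_1}.$$

*In particular, $W$ and $\frac12\xi_j^2$ have the same derivatives up to order three on $\Gamma_j$ for small $y>0$.*

**Proof.** We first note a Hölder criterion. Suppose that a map $Z$ vanishes unless $0<y<1$, is $C^1$ for $y>0$, and satisfies

$$\|Z\|\le Cy^a,\qquad\|\nabla Z\|\le Cy^{-b},\qquad a\ge1,\quad b\ge0,\quad(1-\alpha)a\ge\alpha b.\tag{4.3}$$

Then $Z$ is $\alpha$-Hölder. Indeed, take two points at distance $\delta$, and let $y>0$ be the larger first coordinate. If $\delta\ge y/2$, the first bound suffices. Otherwise the two values of $Z$ differ by at most $C(y^a)^{1-\alpha}(y^{-b}\delta)^\alpha\le C\delta^\alpha$.

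Both functions will be zero for $y\le0$. For $y>0$ they are built from terms $\beta K(\xi,\omega)$, where $\beta\ge0$, $\xi$ and $\omega>0$ are functions of $x$. The function $K$ will be convex, with bounded gradient and $\|\nabla^2K\|\le C/\omega$. If $A$ is the Jacobian of $(\xi,\omega)$, the Hessian of such a term is $\beta A^T\nabla^2K\,A+R$. The first part is positive semidefinite, and

$$R=K\nabla^2\beta+\nabla\beta\,(A^T\nabla K)^T+(A^T\nabla K)\nabla\beta^T+\beta(K_\xi\nabla^2\xi+K_\omega\nabla^2\omega).$$

Let $\kappa:\mathbb R\to[0,1]$ be $C^2$ and piecewise polynomial, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$.

For (i), take

$$K(\xi,\omega)=\omega w(\xi/\omega),\quad\xi=z,\quad\omega=\ell,\quad\beta=t\,\kappa(y/y_0)\,\kappa(\|\bar x\|/y).$$

On the support, $K=O(y)$, and the derivatives of $\beta$ of order $r\le2$ are $O(y^{i-r})$, uniformly in $y_0<1/4$. Hence $R=O(y^{i-1})$, so $\|R\|\le1/4$ if $y_0$ is small. Also $\nabla V=O(y^i)$ and $\nabla^2V=O(y^{i-\sigma})$. Since $i\ge\alpha\sigma$, (4.3) holds for $Z=\nabla V$.

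For (ii), choose $s_1\ge2$ and $y_0<1/4$ so that the tubes $\|\bar x-\gamma_j(y)\|\le2y^{s_1}$, $0<y\le2y_0$, are disjoint and all the given functions of $y$ are analytic there. Put

$$\kappa_j=\kappa(y/y_0)\,\kappa(\|\bar x-\gamma_j(y)\|/y^{s_1}).$$

On the $j$th tube, $\kappa_j$, $\xi_j$ and their first two derivatives are bounded by some power $y^{-q}$. Take $K(\xi,\omega)=\sqrt{\xi^2+\omega^2}-\omega$ and $W=\sum_j\omega\kappa_jK(\xi_j,\omega)$, with $\omega=y^{s_2}$. Then

$$\|\nabla W\|+\|R\|\le Cs_2^2\,y^{s_2-2q-2},\qquad\|\beta A^T\nabla^2K\,A\|\le Cy^{-2q},$$

where $C$ and $q$ do not depend on $s_2$. Since $y\le1/2$ on the tubes, a large $s_2$ gives both $\|R\|\le1/4$ and (4.3) for $Z=\nabla W$.

In both cases the support meets $y=0$ only at the origin, where the function is $O(\|x\|^2)$. This proves regularity. The last assertion follows from $W=\frac12\xi_j^2+O(\xi_j^4)$ near each point of $\Gamma_j$. □

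We apply part (ii) as follows. Start with a regular function $f_0$ and curves $\Gamma_j$. At $\Gamma_j(y)$ let $g$ and $H$ be the gradient and Hessian of $f_0$, let $\tau=\Gamma_j'(y)$, and let $d$ be the step we want, depending semialgebraically on $y$, with $\tau^Td\neq0$. Define

$$\mu=-\frac{\tau^T(g+Hd)}{\tau^Td},\qquad v=-(g+Hd+\mu d),\qquad\pi=v^Td.\tag{4.4}$$

Then $v^T\tau=0$. Suppose that $\pi$ has the same nonzero sign on all the curves for small $y$. The function

$$\xi_j(x)=|\pi|^{-1/2}\,v^T(x-\Gamma_j(y))$$

has gradient $|\pi|^{-1/2}v$ on $\Gamma_j$. Therefore $f=f_0+\operatorname{sign}(\pi)W$ has the same values and gradients as $f_0$ on the curves, while its Hessian there satisfies

$$B=H+vv^T/\pi,\qquad(B+\mu I)d=-g.\tag{4.5}$$

Our main example shows that the exponent $1+\alpha$ in Corollary 3.5 is the best possible.

**Theorem 4.2.** *Let $c_1>1$. There are a regular, strongly convex function $F=f$ on $\mathbb R^3$, a starting point, and radii satisfying (1.4), for which $\|B_k\|=O(k^{1+\alpha+\epsilon})$ and $x_k$ converges to a nonstationary point.*

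**Proof.** *Constants.* Put $i=\lceil\alpha\sigma\rceil$, with the integer $\sigma$ so large that $2\le i<\sigma$ and $(i+\sigma)/(\sigma-1)\le1+\alpha+\epsilon$. Let $t=y^i$, $\ell=y^\sigma$ and $\rho=1/c_4$. Choose an even $Q\geq2$ with $\rho^{1/Q}<c_1$. Indices $j$ range over $0,\dots,Q-1$ and are read cyclically.

Choose distinct numbers $\zeta_j$ of alternating signs with $1<|\zeta_j|<3$, and put $\delta_j=\zeta_{j+1}-\zeta_j$. Take $|\zeta_1|$ so close to $3$ that $\tilde\zeta=\zeta_0+\rho\delta_0$ satisfies $|\tilde\zeta|>3$. Let $a_j=a\rho^{j/Q}$ and $L_j=(a_j^2+\delta_j^2)^{1/2}$, where $a\ge36$ is so large that

$$\frac a{a+6}>c_2,\qquad1<\frac{L_{j+1}}{L_j}<c_1\quad(j<Q-1),\qquad1<\frac{\rho L_0}{L_{Q-1}}<c_1.\tag{4.6}$$

Finally, choose $w$ as in Lemma 4.1(i) with

$$w(\zeta)=|\zeta|\quad(1\le|\zeta|\le3),\qquad w(\tilde\zeta)>2\rho(a+6).\tag{4.7}$$

*The function.* With $x=(y,z,u)$, let $f_0=u+\frac12\|x\|^2+V$. Define $\Gamma_j(y)=(y,\zeta_j\ell,u_j(y))$ by taking the solution $u_j=O(y^2)$ of

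$$f_0(\Gamma_j(y))=y^{i+1}/(i+1).\tag{4.8}$$

Near these curves $V=t|z|$. Hence $H$ is bounded on them, the $u_j$ are analytic at zero, and $u_{j+1}-u_j=O(t\ell)$. Also $\tau=(1,0,0)+O(y)$, and differentiating (4.8) gives $\tau^Tg=t$. The desired step is

$$d=\Gamma_{j+1}(y-a_j\ell)-\Gamma_j(y)=\ell\,(-a_j,\delta_j,0)+o(\ell).$$

By (4.8), it reduces $f_0$ by $(a_j+o(1))t\ell$.

For $x=\Gamma_j(y)$ and any displacement $s=O(\ell)$, the values of $t$ and $\ell$ change by factors $1+o(1)$. If $\zeta=\zeta_j+s_z/\ell$ has the opposite sign to $\zeta_j$, it follows that

$$f_0(x+s)-f_0(x)-g^Ts=(w(\zeta)+|\zeta|+o(1))\,t\ell.\tag{4.9}$$

Here we used $\ell^2=o(t\ell)$ and $\partial_yV(x)=o(t)$. Taking $s=d$ and applying (4.4), we find

$$-g^Td=(a_j+2|\zeta_{j+1}|+o(1))\,t\ell,\qquad\mu=(1+o(1))\frac t{a_j\ell},$$

$$\pi=-g^Td-d^THd-\mu\|d\|^2=\big(2|\zeta_{j+1}|-\delta_j^2/a_j+o(1)\big)t\ell.$$

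Thus $t\ell\le\pi\le6t\ell$ for small $y$, while $\mu\to\infty$ and $v\to(0,0,-1)$.

Set $f=f_0+W$. This function is $C^1$ and has Hessian at least $\frac12I$ away from the origin, so it is strongly convex. Since $f\ge-\frac12$, we have $F=f$. By (4.1) and (4.5), $d$ solves the subproblem of radius $\|d\|$. The predicted reduction is at most $-g^Td\le(a_j+6)t\ell$, so the step is successful by (4.6).

*A rejected step.* We claim that at $x=\Gamma_0(y)$ the step of radius $\rho\|d\|$ increases $f$. For $1\le r\le2\rho$ put

$$d(r)=-(B+\tfrac\mu rI)^{-1}g=d+(r-1)\tfrac\mu r(B+\tfrac\mu rI)^{-1}d.$$

The component of $d$ along $v$ has length $\pi/\|v\|=o(\ell)$. Its orthogonal component $d^\perp$ satisfies $Bd^\perp=Hd^\perp=O(\ell)$. Since $B\succ0$ and $\mu\to\infty$, we obtain $d(r)=rd+o(\ell)$, uniformly in $r$.

By continuity and (4.1), the step of radius $\rho\|d\|$ is $\tilde d=d(r)$ for some $r=\rho+o(1)$. Moreover $B+\frac\mu rI\succeq\frac1r(B+\mu I)$, so

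$$-g^T\tilde d\le-r\,g^Td\le2\rho(a+6)t\ell.$$

Now (4.7) and (4.9) give $f_0(x+\tilde d)>f_0(x)$. As $W\ge0$ and $W(x)=0$, the claim follows.

*The iteration.* Start on $\Gamma_0$ with $y$ small and radius $\|d\|$. On $\Gamma_1,\dots,\Gamma_{Q-1}$ use the length of the desired step as the radius. On each return to $\Gamma_0$, first use $\rho$ times that length. This step is rejected, and multiplication by $c_4$ gives the desired radius. All these choices satisfy (1.4), by (4.6).

Each accepted step replaces $y$ by $y-a_jy^\sigma$. Thus $y_k\to0$, and $y_k^{1-\sigma}$ increases by a bounded amount per iteration, so $y_k\ge ck^{-1/(\sigma-1)}$. By (4.5),

$$\|B_k\|=O(y_k^{-i-\sigma})=O(k^{1+\alpha+\epsilon}).$$

The limit is the origin, where $\nabla f=(0,0,1)$. □

For negative eigenvalues, the exponent one allowed by (1.5) cannot be increased.

**Theorem 4.3.** *Let $c_1>1$ and $c_3<c_4$. There are a regular function $f$ on $\mathbb R^2$, a starting point, and radii satisfying (1.4), for which $B_k\preceq I$, $\|B_k\|=O(k^{1+\epsilon})$, and $x_k$ converges to a nonstationary point.*

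**Proof.** Put $i=\lceil\alpha\sigma\rceil$, with $\sigma$ so large that $2\le i\le\sigma-2$ and $\sigma/(\sigma-1)\le1+\epsilon$. Let $x=(y,z)$ and $f_0=y+V$, where now $w(\zeta)=|\zeta|$ for all $|\zeta|\ge1$.

Take $\zeta_0=2$ and $\zeta_j=2-4(Q-j)$ for $1\le j<Q$. The cyclic differences $\delta_j=\zeta_{j+1}-\zeta_j$ are $\delta_0=-4(Q-1)$ and $\delta_j=4$ otherwise, so $\delta_j\zeta_j<0$ for every $j$. Fix $\gamma\in(c_3,c_4)$. With $L_j=(a_j^2+\delta_j^2)^{1/2}$, define $a_j>0$ by

$$a_0=1,\qquad L_j=\gamma^{(Q-j)/(Q-1)}L_0\quad(1\le j<Q).$$

For large $Q$ these numbers exist, $\gamma^{-1/(Q-1)}<c_1$, and

$$\frac{2a_j^2}{2a_j^2+\delta_j^2}\tag{4.10}$$

is less than $c_2$ for $j=0$ and greater than $c_2$ otherwise.

Let $\Gamma_j(y)=(y,\zeta_j\ell)$ and

$$d=\Gamma_{j+1}(y-a_j\ell)-\Gamma_j(y)=\ell(-a_j,\delta_j)+o(\ell).$$

On the curves $H=o(1)$ and $g=(1+o(1),\,t\operatorname{sign}\zeta_j)$. Hence $\mu=(1+o(1))/(a_j\ell)$.

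Let $\hat n$ be the unit normal in the direction $(-\zeta_j\ell',1)$. Since $\ell'=o(t)$, we have $\hat n^T(g+Hd)=(\operatorname{sign}\zeta_j+o(1))t$. As $v$ is parallel to $\hat n$, we can write $v=-b(\hat n^Td)\hat n$, where

$$b=\mu+\frac{\hat n^T(g+Hd)}{\hat n^Td}=\mu-(1+o(1))\frac t{|\delta_j|\ell}.$$

Thus $b>0$, $\pi<0$ and $\mu-b\to\infty$. The function $f=f_0-W$ has Hessian $B=H-b\hat n\hat n^T\preceq I$ on the curves, and (4.1) holds.

The step reduces $f$ by $(a_j+o(1))\ell$, so it is accepted. By (4.2), the ratio of actual to predicted reduction tends to (4.10). Only the steps from $\Gamma_0$ are therefore unsuccessful.

Start with $y$ small, and use the desired step lengths as radii. The radius changes by a factor $\gamma+o(1)$ after an unsuccessful step and by $\gamma^{-1/(Q-1)}+o(1)$ otherwise, in accordance with (1.4). As before, $x_k\to0$ and $y_k\ge ck^{-1/(\sigma-1)}$. Hence $\|B_k\|=O(y_k^{-\sigma})=O(k^{1+\epsilon})$, while $\nabla f(0)=(1,0)$. □

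The preceding examples use the freedom in (1.4) and special starting points. The next one needs neither.

**Theorem 4.4.** *There are a regular, strongly convex function $F=f$ on $\mathbb R^2$ with $\nabla f(0)\ne0$, and an open set $U$ with the origin in its closure, such that the following holds. From every $x_1\in U$, Newton's iteration*

$$x_{k+1}=x_k-\nabla^2f(x_k)^{-1}\nabla f(x_k)$$

*converges to the origin, and $\|\nabla^2f(x_k)\|=O(k^{2+\epsilon})$. The step lengths decrease, and every actual reduction exceeds the predicted one. Consequently, every algorithm of Section 1 with exact Hessians generates this sequence if $\Delta_1$ is at least the length of the first step. For a given $\Delta_1$, this holds for all $x_1\in U$ near the origin.*

**Proof.** *An invariant curve.* Choose an integer $i\ge2$ with $2i/(i-1)\le2+\epsilon$, and put $t=y^i$. Let $x=(y,u)$ and $f_0=u+\frac12\|x\|^2$. Define $\Gamma(y)=(y,\varphi(y))$ by (4.8), with $\varphi$ analytic and $O(y^2)$. By the implicit function theorem,

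$$y_++\varphi'(y)(1+\varphi(y_+))=0\tag{4.11}$$

defines an analytic semialgebraic function $y_+(y)$ that vanishes at zero. Subtracting (4.11) from the derivative of (4.8) gives

$$(y-y_+)+\varphi'(y)(\varphi(y)-\varphi(y_+))=t.$$

Put $d=\Gamma(y_+)-\Gamma(y)$. Then each of $y-y_+$ and $\|d\|$ is $t$ times an analytic function equal to one at zero.

Equation (4.11) says that $g+d=\nabla f_0(\Gamma(y_+))$ is orthogonal to $\tau$, so $\mu=0$ in (4.4). The actual reduction of $f_0$ is $(1+o(1))t^2$. Since $f_0$ is quadratic, this reduction equals $\pi+\frac12\|d\|^2$. Therefore

$$\pi=(\tfrac12+o(1))t^2,\qquad P=\tfrac12(\pi+\|d\|^2)=(\tfrac34+o(1))t^2.\tag{4.12}$$

*Making the curve attracting.* Let $\eta=u-\varphi(y)$ and $\nu=\nabla\eta=(-\varphi',1)$. Write $\pi^{-1/2}v=b\nu$, where $b=b(y)\ne0$. Apply Lemma 4.1(ii) with

$$\xi=b\,(\eta+\beta(y)\eta^2),$$

where $\beta$ is to be chosen, and set $f=f_0+W$. This function is strongly convex and at least $-\frac12$. On $\Gamma$ its Hessian is $B=I+b^2\nu\nu^T$, whatever $\beta$ is. By (4.5), the Newton map $\mathcal N$ sends $\Gamma(y)$ to $\Gamma(y_+)$.

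Differentiating the Newton equation gives $\partial_u\mathcal N=-B^{-1}(\partial_u\nabla^2f)d$. On $\Gamma$, the third derivatives of $f$ are those of $\frac12\xi^2$, and $\beta$ contributes $6b^2\beta\nu\nu^T$ to $\partial_u\nabla^2f$. Thus, on $\Gamma$,

$$\partial_u(\eta\circ\mathcal N)=A(y)-6b^2\beta\,(\nu^Td)\,\frac{\nu(y_+)^T\nu}{1+b^2\|\nu\|^2},$$

where $A$ is semialgebraic and does not depend on $\beta$, $s_1$ or $s_2$. The coefficient of $\beta$ is nonzero, because $\pi\ne0$ and $\nu(y_+)^T\nu\to1$. Choose $\beta(y)$ so that this derivative vanishes.

*The open set.* For each small $y>0$, consider the segment $|\eta|\le y^{s_1+1}$. The maxima on it of the norms of the first two $u$-derivatives of $\mathcal N$, $\nabla f$ and $\nabla^2f$ are finite and semialgebraic in $y$. Hence they are at most $y^{-q}$ for some $q\geq0$. Fix $r>\max\{s_1+1,2q+2i\}$, and let

$$U=\{(y,u):0<y<y^*,\ |\eta|<y^r\}.$$

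For $x\in U$, the values of $f$, $\nabla f$, $\nabla^2f$, $\mathcal N$ and $f\circ\mathcal N$ differ from those at $\Gamma(y)$ by $O(y^{r-q})=o(t^2)$. In particular, the first coordinate of $\mathcal N(x)$ is $y-(1+o(1))t$. By the choice of $\beta$ and Taylor's theorem,

$$|\eta(\mathcal N(x))|\le Cy^{-2q}\eta^2\le Cy^{2r-2q}<(y/2)^r.$$

For small $y^*$, therefore, $\mathcal N(U)\subset U$, and every orbit tends to the origin with $y_k\ge ck^{-1/(i-1)}$. The gradient there is $(0,1)$.

By (4.12), the ratio of actual to predicted reduction is $\frac43+o(1)$, and $\|B_k\|=O(y_k^{-2i})=O(k^{2+\epsilon})$. Finally, the analytic expression for $\|d\|$ shows that consecutive step lengths decrease by $(i+o(1))y^{2i-1}$. Hence the inequality $\Delta_{k+1}\ge\|d_k\|$ keeps every Newton step inside the trust region. □

The mechanism is related to the Maratos effect. A large Hessian permits only a small move downhill across a curve, and this move is cancelled by the error of stepping along the tangent. The same cancellation occurs in a problem of a familiar kind.

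**Proposition 4.5.** *Let $3/2<p<2$ and*

$$f(y,u)=\tfrac1p\big(|1+u|^p+|y|^p+|u+y^2|^p\big).$$

*There are starting points arbitrarily near the origin from which Newton's iteration has nonzero residuals and decreasing step lengths, and converges to the origin, which is not stationary. If*

$$c_2<\rho_p\equiv\frac{2(p-1)}p\Big(1-\Big(\frac{2-p}{p-1}\Big)^p\Big),$$

*then every algorithm of Section 1 with exact Hessians follows these iterates from those of the starting points that are close enough to the origin.*

**Proof.** Write $a=p-1$, $\eta=u+y^2$ and $\nu=(2y,1)$. Let $Z$ be the region where $|y|>0$ is small, $\eta>0$, and $\vartheta\equiv a\eta^{1-a}/y^2\in[\frac12,2]$. On $Z$, the Newton equations in the basis $\nu,(1,0)$ read

$$\begin{aligned}(a\eta^{a-1}+O(1))\,\nu^Td+O(y)\,d_y&=-1+o(1),\\ O(y)\,\nu^Td+(a|y|^{a-1}+O(1))\,d_y&=-(1+o(1))|y|^a\operatorname{sign}y.\end{aligned}$$

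Hence $d_y=-(1+o(1))y/a$ and $\nu^Td=-(\vartheta+o(1))y^2/a^2$. Since $\eta=o(y^2)$, the next point has

$$y_+=(1-1/a+o(1))y,\qquad\eta_+=\eta+\nu^Td+d_y^2=(1-\vartheta+o(1))y^2/a^2,$$

where $0<|1-1/a|<1$.

Take a compact arc in $Z$ joining $\vartheta=\frac12$ to $\vartheta=2$. At the first end, $\eta_+$ lies above the range allowed in $Z$. At the second end it is negative. So some subarc is mapped onto another arc in $Z$ joining the same two boundaries. Repeating this argument gives nested compact subarcs, and a point in their intersection has its whole orbit in $Z$.

Along that orbit, $|y|$ and the step lengths decrease geometrically. Moreover $f-1/p=(1+o(1))|y|^p/p$, and the predicted reduction is $(1+o(1))|y|^p/(2a)$. The ratio of the reductions is therefore $\rho_p+o(1)$. Finally, $\nabla f(0)=(0,1)$. □

For example, $\rho_{7/4}>0.73$, and $\rho_p\to1$ as $p\to2$.

## 5. Discussions

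The improvement over (1.5) needs both exact Hessians and some restriction on $f$ beyond the Hölder condition. Let $b_k>0$ be nondecreasing with $\sum1/b_k<\infty$, and take $x_k=\sum_{j\ge k}1/b_j$. With $h$ as in Section 4, the choices $f(x)=x$, $B_k=b_k$ and $\Delta_k=1/b_1$ generate these points, which converge to a nonstationary point (compare [12]). Here $f$ is semialgebraic, but (A2) fails.

Now add to $f$ the terms $\frac12b_k(x-x_k)^2\kappa(|x-x_k|/\omega_k)$, with disjoint supports and $\sum b_k\omega_k^{1-\alpha}<\infty$. The iterates are unchanged, $f'$ is $\alpha$-Hölder, and $B_k=f''(x_k)>0$. Only semialgebraicity has been lost.

Proposition 4.5 also gives a reason to use the composite form (1.1) when the objective is differentiable. If that problem is written with $h=\frac1p\|\cdot\|_p^p$ and three polynomial residuals, the matrices (1.6) are bounded, and the theorem of [14] excludes the failure.

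Two questions are not settled here. First, suppose that $N_k=O(k^a)$ and $M_k=O(k^b)$, with $0\le a\le b$. Theorem 3.4 gives convergence when $b\le\min\{1+\alpha,2-a\}$. Theorems 4.2 and 4.3 show that failure is possible when $b>1+\alpha$ or $a>1$. This determines the exact exponent for $a\le1-\alpha$, but leaves open the range $1-\alpha<a\le1$, $2-a<b\le1+\alpha$. Second, a particular radius rule, such as exact doubling and halving, might tolerate a larger exponent than the whole class does. By Theorem 4.4, no rule in the class tolerates an exponent above two.
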